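# EMPIRICAL UNIFORM BOUNDS OF NOMINAL WIDTH AND THE EXACT NUMBER OF REPLICATIONS THEY REQUIRE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how many replications an empirical uniform bound for heteroscedastic metamodeling needs in order to match the nominal bound, which uses the true noise variances. The noise may be skewed, discrete, or heavy-tailed, and only a bound on its kurtosis is known. We construct a cross-fitted stochastic kriging bound with finite-sample coverage at all inputs and all stages of an adaptive design. For $k$ fixed design points, its expected width exceeds the nominal width by an arbitrarily small fraction once each point receives $\ln k/\ln(1/p)+O(1)$ replications. Here $p$ is the largest point mass the noise can have. With a bounded number of replications fewer, no valid bound is within any finite factor of the nominal width. For strictly sub-Gaussian noise the threshold is about $2.47\ln k$, whereas the bound of Zhang and Chen (2022) needs about $64\ln k$ replications to be defined and is justified only asymptotically. We also give a metamodel-based bound with explicit constants that remains valid when the variance metamodel is wrong.

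## 1 INTRODUCTION

Stochastic kriging (SK, Ankenman et al. 2010) estimates the mean response of a simulation model by weighting each design point according to its noise variance. A uniform bound surrounds this estimate with a band that contains the whole response surface with high probability. Kirschner and Krause (2018) gave such a bound for known variances, called the nominal bound. Its log-determinant factor cannot be removed in general under adaptive designs (Hu and Simchi-Levi 2026). In practice the variances are estimated from replications, which raises two questions: how many replications are needed, and how much wider must the band be?

Zhang and Chen (2022) proposed an empirical bound that inserts confidence limits for the variances into the nominal bound. Their proof lets the replication numbers grow while the design stays fixed. Wang et al. (2026) obtained a finite-sample bound for normal noise, using a variance floor and a correction for underestimated variances. Recent bounds for non-Gaussian noise rely on a known noise scale or on symmetry (Martinez-Taboada et al. 2025; Chugg and Ramdas 2026; Teutsch et al. 2026). For a single mean, some restriction on the noise distribution is unavoidable (Bahadur and Savage 1956), and a kurtosis bound suffices (Catoni 2012). The preprint arXiv:2612.40279 finds the sample size needed for a bounded confidence interval for one mean. It identifies tied observations as the obstacle, with the same constant $p$ as in case (A) below. We claim no novelty for that constant or for the one-point problem.

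This paper answers both questions for any number of design points, with no smoothness condition or known bounds on the variance function. The probability of a complete tie at some design point turns out to be the only obstacle. Section 2 reviews SK and the nominal bound. Section 3 presents the new bounds and the matching impossibility result. Section 4 evaluates the replication requirements and states the limitations.

## 2 REVIEW ON STOCHASTIC KRIGING AND THE NOMINAL UNIFORM BOUND

Let $f$ belong to the reproducing kernel Hilbert space of a kernel $K$ on $\mathscr X$, with $\|f\|_K\le B$ for a known $B>0$. Write $K_x=K(x,\cdot)$ and fix $\tau>0$. Fix a finite or infinite sequence of replication numbers $n_i\ge2$. At stage $i$, a point $x_i$ is chosen using the past $\mathscr F_{i-1}$, and we observe $y_{ij}=f(x_i)+\varepsilon_{ij}$ for $j\le n_i$. Denote the sample mean by $\bar y_i$ and the unbiased sample variance by $S_i^2$.

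**Assumption 1** Given $\mathscr F_{i-1}$, the $\varepsilon_{ij}$ are i.i.d. with mean zero and unknown variance $\mathsf V(x_i)\in(0,\infty)$. The law of $\xi=\varepsilon_{ij}/\sqrt{\mathsf V(x_i)}$ may vary with $x_i$ within one of two classes:

- **(A)** $\mathbb E\xi^4\le\kappa$ for a known $\kappa>1$. Set $p=\frac12\big(1+\sqrt{(\kappa-1)/(\kappa+3)}\big)$.
- **(B)** $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/2}$ for all $\lambda$ (strictly sub-Gaussian noise). Set $p=2/3$ and $\kappa=3$.

In case (B), expansion at $\lambda=0$ gives $\mathbb E\xi^3=0$ and $\mathbb E\xi^4\le3$. Throughout, $C$ denotes constants that depend only on the noise class.

Given responses $z_i$ and variances $v_i\ge0$, put $\Sigma=\operatorname{diag}(v_1,\dots,v_k)$ and $\mathbf X=(x_1,\dots,x_k)$. The SK predictor and predictive variance are

$$\mu_k(x)=\sum_{i\le k}a_i(x)z_i,\qquad \sigma_k^2(x)=\min_{a\in\mathbb R^k}\Big\{\tau^2\Big\|K_x-\sum_i a_iK_{x_i}\Big\|_K^2+\sum_i a_i^2v_i\Big\}.\tag{1}$$

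The minimizer is $a(x)=(K(\mathbf X,\mathbf X)+\tau^{-2}\Sigma)^{-1}K(x,\mathbf X)$, with a pseudo-inverse if necessary. When all $v_i>0$, define

$$\gamma_k=\ln\det\big(I+\tau^2\Sigma^{-1}K(\mathbf X,\mathbf X)\big)=\sum_{i\le k}\ln\big(1+\sigma_{i-1}^2(x_i)/v_i\big).\tag{2}$$

A superscript $0$ marks the nominal quantities, computed from $\bar y_i$ and $v_i^0=\mathsf V(x_i)/n_i$.

**Lemma 1** (Lemma 7 in Kirschner and Krause 2018) In case (B), with probability at least $1-\delta$, for all $k$ and $x$,

$$|\mu_k^0(x)-f(x)|\le\beta_k^0\sigma_k^0(x),\qquad \beta_k^0=B/\tau+\sqrt{\gamma_k^0+2\ln(1/\delta)}.$$

We use $\beta_k^0\sigma_k^0(x)$ as the benchmark half-width in both cases.

**Remark 1** Theorem 1 of Zhang and Chen (2022) uses sample variances in the predictor. In the noise term, it uses lower variance limits in $\gamma_k$ and upper limits in $\sigma_k$. At total error level $\delta_3$, those upper limits exist only if $n_i-1>64\ln(k/(2\delta_3))$. Their argument treats the sub-Gaussian variance proxy as the variance, which is case (B). Remark 4 shows that a restriction of this kind is needed.

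The next identity is standard in recursive least squares. Tracking $Q_k$ to obtain confidence sets follows Dani et al. (2008). Keeping the norm of $f$ under the square root, as we will, also appears in Flynn and Reeb (2025).

**Lemma 2** Let all $v_i>0$. Put $A_k=\tau^{-2}I+\sum_{i\le k}v_i^{-1}K_{x_i}\otimes K_{x_i}$ and $Q_k=\|\mu_k-f\|_{A_k}^2$. Then $Q_0\le B^2/\tau^2$ and $|\mu_k(x)-f(x)|\le\sqrt{Q_k}\,\sigma_k(x)$. With $e=z_k-f(x_k)$, $d=f(x_k)-\mu_{k-1}(x_k)$, and $s=\sigma_{k-1}(x_k)$,

$$Q_k-Q_{k-1}=\frac{e^2}{v_k}-\frac{(d+e)^2}{v_k+s^2}.\tag{3}$$

*Proof.* The error bound is the Cauchy–Schwarz inequality, since $\sigma_k^2(x)=\langle K_x,A_k^{-1}K_x\rangle$. Completing the square gives, for every $g$,

$$\|g-\mu_{k-1}\|_{A_{k-1}}^2+\frac{(z_k-g(x_k))^2}{v_k}=\|g-\mu_k\|_{A_k}^2+\frac{(d+e)^2}{v_k+s^2}.$$

Take $g=f$. □

## 3 MAIN RESULTS

Section 3.1 constructs an empirical bound from cross-fitted pointwise variance estimates. Section 3.2 proves that its replication requirement is optimal. Section 3.3 gives a metamodel-based bound with explicit constants. The first two results are governed by

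$$\pi(n)=p^n+(1-p)^n,\qquad \Pi=\prod_i\big(1-\pi(n_i)\big).$$

### 3.1 Cross-Fitted Empirical Uniform Bound

Under skewed noise, $\bar y_i$ and $S_i^2$ are correlated. Weighting by $1/S_i^2$ then creates a bias that does not average out over design points (Carroll and Cline 1988). Cross-fitting (see Chernozhukov et al. 2018) removes this bias, but it fails whenever a subsample is tied, which is much more likely than a complete tie. We therefore combine cross-fitting with an exponentially small floor taken from the full sample.

**Definition 1** Fix $\eta\in(0,1]$ and let $n_0=\lceil C_0\eta^{-36}\rceil$, where $C_0\ge64$ is a sufficiently large constant depending only on the noise class. If $n_i<n_0$ or $S_i=0$, set $(\hat y_i,\hat v_i)=(\bar y_i,S_i^2/n_i)$. Otherwise, split the replications into eight fixed folds $I_1,\dots,I_8$ whose sizes differ by at most one. Let $S_{il}^2$ be the sample variance of the outputs outside $I_l$, and set

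$$\hat{\mathsf V}_{il}=\max\{S_{il}^2,\ p^{0.35n_i}S_i^2\},\qquad \frac1{\hat v_i}=\sum_l\frac{|I_l|}{\hat{\mathsf V}_{il}},\qquad \hat y_i=\hat v_i\sum_l\sum_{j\in I_l}\frac{y_{ij}}{\hat{\mathsf V}_{il}}.$$

Let $\hat\mu_k$ and $\hat\sigma_k$ be given by (1) with inputs $(\hat y_i,\hat v_i)$. With the convention $0/0=0$, define

$$g_i=\frac{\hat\sigma_{i-1}^2(x_i)}{\hat\sigma_{i-1}^2(x_i)+\hat v_i},\qquad \psi(g)=-(1+\eta)\ln\Big(1-\frac g{1+\eta}\Big),\qquad \hat\gamma_k=\sum_{i\le k}\psi(g_i).$$

Since $g\le\psi(g)\le-\ln(1-g)$, the quantity $\hat\gamma_k$ never exceeds the log-determinant (2) computed from the $\hat v_i$.

For the analysis, let $\theta_i=\max\{n_i,n_0\}^{-3}$ and call stage $i$ *regular* if $S_i^2\ge\theta_i\mathsf V(x_i)$. Let $(y_i^*,v_i^*)$ result from Definition 1 when $S_i^2$ is replaced by $\max\{S_i^2,\theta_i\mathsf V(x_i)\}$. At regular stages, $(y_i^*,v_i^*)=(\hat y_i,\hat v_i)$. The next two lemmas are proved in Appendix A. No constant $C$ depends on $C_0$.

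**Lemma 3** Let $S^2$ be the sample variance of $n\ge2$ independent copies of $\xi$. For $0<\theta\le n^{-2}$,

$$\mathbb P(S^2<\theta)\le\pi(n)(1+Cn^2\theta).$$

**Lemma 4** Let $n=n_i\ge n_0$ and condition on $\mathscr F_{i-1}$. Put $\omega=v_i^0/v_i^*$, $T=(y_i^*-f(x_i))/\sqrt{v_i^0}$, and $Z=\omega T$. There is a standard normal $G$, built from the noise at stage $i$ and an auxiliary uniform variable, such that $D=\max\{|\omega-1|,|Z-G|,|T-G|\}$ satisfies

$$\|D\|_{9/4}\le Cn^{-1/9}.$$

Moreover, $|\mathbb EZ|\le Cn^{-1}p^{n/2}$.

**Theorem 1** Suppose Assumption 1 holds and $\Pi>0$. Let $\delta_1\in(0,1)$, let $N$ be the (finite) number of indices with $n_i<n_0$, and set

$$\hat\beta_k^2=B^2/\tau^2+(1+\eta)\big(\hat\gamma_k+2\ln(1/\delta_1)\big)+\eta+n_0^4N.$$

(a) For every adaptive design, with probability at least $\Pi-\delta_1-\eta$,

$$|\hat\mu_k(x)-f(x)|\le\hat\beta_k\hat\sigma_k(x)\qquad\text{for all }k\ge1\text{ and }x\in\mathscr X.$$

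(b) For every deterministic design and all $k$ and $x$,

$$\mathbb E\big[\hat\beta_k\hat\sigma_k(x)\big]\le(1+\eta)^{3/2}\sqrt{B^2/\tau^2+\gamma_k^0+2\ln(1/\delta_1)+r_0}\ \sigma_k^0(x),$$

where $r_0=\eta+n_0^4N+\big(N+2\ln(1/\Pi)\big)\ln(1+1/\eta)$.

*Proof.* For (a) we may assume $\Pi>\eta$, so that $\sum_i\pi(n_i)\le\ln(1/\Pi)\le1/\eta$. Add the auxiliary variable of stage $i$ to $\mathscr F_i$, and write $\mathbb E_{i-1}$ for expectation given $\mathscr F_{i-1}$.

*Step 1: irregular stages and small samples.* By Lemma 3, stage $i$ is irregular with conditional probability at most $\pi(n_i)(1+C/n_0)$. Two products of numbers in $[0,1]$ differ by at most the sum of the termwise differences. Hence all stages are regular with probability at least $\Pi-C/(n_0\eta)$.

It therefore suffices to prove $Q_k\le\hat\beta_k^2$ when all SK quantities are computed from $(y_i^*,v_i^*)$. We use these inputs for the rest of (a).

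If $n_i<n_0$, then (3) gives $Q_i-Q_{i-1}\le n_0^3(\bar y_i-f(x_i))^2/v_i^0$, and the right side has mean $n_0^3$. By Markov's inequality, such stages contribute at most $n_0^4N$ to every $Q_k$, except with probability $1/n_0$. Below, $\sum'$ runs over the remaining stages $i\le k$.

*Step 2: decomposition of one increment.* Fix a stage with $n_i\ge n_0$ and use the notation of Lemmas 2 and 4. Put

$$h=\frac{s^2}{s^2+v_i^0},\qquad b=\frac d{\sqrt{s^2+v_i^0}},\qquad \rho=\frac1{1-h+h\omega}.$$

The variables $h$ and $b$ are $\mathscr F_{i-1}$-measurable. We have $g_i=h\rho\omega$, and (3) becomes

$$Q_i-Q_{i-1}=h\rho Z^2+\phi(b),\qquad \phi(b)=-\rho\omega b^2-2b\sqrt{1-h}\,\rho Z.$$

Since $\rho$ lies between $1$ and $1/\omega$, the number $\rho Z$ lies between $Z$ and $T$. Also $\rho\omega-1=(1-h)\rho(\omega-1)$ and $(1-h)\rho\le1$. Consequently

$$|\rho Z-G|\le D,\qquad |\rho Z^2-G^2|\le D(2|G|+D),\qquad |\rho\omega-1|\le D.\tag{4}$$

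Let $\nu=n_0^{-1/9}$ and $\zeta=\nu/\eta\le1$. Let $\bar b$ be $b$ clipped to $[-\zeta^{-1/2},\zeta^{-1/2}]$, and put $H_i=\bar b^2+h$. The function $\phi$ is concave, vanishes at zero, and is at most $Z^2/\omega=ZT\le(|G|+D)^2$. If $\phi(b)>\phi(\bar b)$, concavity forces $\phi(\bar b)\ge0$. Thus

$$\phi(b)\le\phi(\bar b)+\mathbb 1\{b\ne\bar b\}(|G|+D)^2.\tag{5}$$

With $\lambda=1/(1+\eta)$, define

$$\begin{aligned}
\Gamma_i&=hG^2-2\bar b\sqrt{1-h}\,G-\lambda\bar b^2-\psi(h),\\
X_i&=-2\bar b\sqrt{1-h}\,(\rho Z-G),\\
Y_i&=H_iD\,(2|G|+D+4/\eta)+\mathbb 1\{b\ne\bar b\}(|G|+D)^2.
\end{aligned}$$

On $[0,1]$ we have $\psi'\le2/\eta$, so $(1+\eta)|\psi(h)-\psi(g_i)|\le4hD/\eta$. Moreover, $(1-\lambda)\bar b^2+\eta\psi(h)\ge\eta H_i/2$. Combining these facts with (4) and (5) gives

$$Q_i-Q_{i-1}\le(1+\eta)\psi(g_i)+\Gamma_i+X_i+Y_i-\tfrac\eta2H_i.\tag{6}$$

*Step 3: the Gaussian term.* A Gaussian integral yields

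$$\mathbb E_{i-1}e^{\lambda\Gamma_i/2}=\exp\Big\{\frac{\lambda^2\bar b^2}2\Big(\frac{1-h}{1-\lambda h}-1\Big)\Big\}\le1.$$

By Ville's inequality, $\sum'\Gamma_i\le2(1+\eta)\ln(1/\delta_1)$ for all $k$, except with probability $\delta_1$.

*Step 4: the remainders.* Note that $\zeta H_i\le2$ and $\mathbb 1\{b\ne\bar b\}\le\zeta H_i$. Lemma 4 and Hölder's inequality then give

$$\mathbb E_{i-1}Y_i+\mathbb E_{i-1}Y_i^{9/8}+\mathbb E_{i-1}X_i^2\le C\zeta H_i.$$

Next, $\rho Z-Z=h(1-\omega)\rho Z$ has absolute value at most $hD(|G|+D)$. The bias bound in Lemma 4 therefore implies

$$|\mathbb E_{i-1}X_i|\le C\nu|\bar b|\,(p^{n_i/2}+h)\le C\nu(H_i+p^{n_i}).$$

Since $\sum_ip^{n_i}\le1/\eta$, the conditional means of $X_i+Y_i$ sum to at most $C\zeta(1+\sum'H_i)$.

Apply Lemma 5 in Appendix A with $t=\eta/8$ to the centered $X_i$ (with $r=2$) and the centered $Y_i$ (with $r=9/8$). Except with probability $C\zeta/\eta^2$, for all $k$,

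$$\sum\nolimits'(X_i+Y_i)\le(\eta/4+C\zeta)\Big(1+\sum\nolimits'H_i\Big).$$

Now $\zeta\le C_0^{-1/9}\eta^3$. For large $C_0$ we thus have $C\zeta\le\eta/4$ and $C/(n_0\eta)+1/n_0+C\zeta/\eta^2\le\eta$. When (6) is summed, the terms in $H_i$ cancel, leaving $Q_k\le\hat\beta_k^2$. Lemma 2 completes the proof of (a).

*Step 5: the width.* The harmonic mean is at most the arithmetic mean, so

$$\mathbb E\hat v_i\le(1+p^{0.35n_0})v_i^0\le(1+\eta)v_i^0.$$

Inserting the nominal weights into the minimum in (1) gives $\mathbb E\hat\sigma_k^2(x)\le(1+\eta)\sigma_k^0(x)^2$.

Let $J$ be the set of regular stages $i\le k$ with $n_i\ge n_0$. The expected number of other stages is at most $N+2\ln(1/\Pi)$. Each contributes at most $\psi(1)=(1+\eta)\ln(1+1/\eta)$ to $\hat\gamma_k$. Deleting them can only increase predictive variances, so (2) gives

$$\sum_{i\in J}\psi(g_i)\le\ln\det\big(I+\tau^2\operatorname{diag}(\mathbb 1\{i\in J\}/v_i^*)K(\mathbf X,\mathbf X)\big).$$

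The right side is concave and nondecreasing in the diagonal entries and vanishes when they all vanish. By Lemma 4, their means are at most $(1+\eta)/v_i^0$. Jensen's inequality bounds its expectation by $(1+\eta)\gamma_k^0$. Hence

$$\mathbb E\hat\beta_k^2\le(1+\eta)^2\big(B^2/\tau^2+\gamma_k^0+2\ln(1/\delta_1)+r_0\big),$$

and (b) follows from the Cauchy–Schwarz inequality. □

**Remark 2** The constant $n_0$ does not depend on $k$, the kernel, the design, or the variances. An unlimited run is covered by $n_i=\lceil(\ln i+2\ln\ln(i+2))/\ln(1/p)\rceil+j$. For this schedule, $N=0$ when $j\ge n_0$, and $\Pi\to1$ as $j\to\infty$.

### 3.2 The Exact Replication Requirement

**Definition 2** Fix design points $x_1,\dots,x_k$, their replication numbers, and $\delta\in(0,1)$. A model is *admissible* if $\|f\|_K\le B$ and Assumption 1 holds. A band computed from the data is *valid* if it contains $f$ everywhere with probability at least $1-\delta$ under every admissible model. Let $\mathcal R$ be the infimum of those $R$ for which some valid band has expected half-width at most $R\beta_k^0\sigma_k^0(x)$ for all $x$ and all admissible models.

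Thus $\mathcal R$ measures the cost of not knowing the variances, over all methods. Put $\Pi_-=\Pi$ in case (A) and $\Pi_-=\prod_i(1-p^{n_i})$ in case (B).

**Theorem 2**

(a) If $\Pi>1-\delta$, then $\mathcal R$ is at most a finite constant depending only on the noise class, $\delta$, and $\Pi$.

(b) If $\Pi_-<1-\delta$ and $K(\mathbf X,\mathbf X)$ is nonsingular, then $\mathcal R=\infty$.

(c) Suppose that all $n_i=n$ and $K(\mathbf X,\mathbf X)$ is nonsingular. Define

$$n^*=\frac{\ln k-\ln\ln\frac1{1-\delta}}{\ln(1/p)}.$$

For every $\epsilon>0$ there is a $j$, depending only on the noise class, $\delta$, and $\epsilon$, such that for every $k$,

$$\mathcal R=\infty\quad\text{if }n\le n^*,\qquad\qquad \mathcal R\le1+\epsilon\quad\text{if }n\ge n^*+j.$$

*Proof.* (a) Apply Theorem 1 with $\delta_1=\eta=(\Pi-1+\delta)/2$. Then use $N\le p^{-n_0}\ln(1/\Pi)$ and $(\beta_k^0)^2\ge B^2/\tau^2+\gamma_k^0+2\ln(1/\delta)$.

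(b) Let $\chi$ be an independent random sign, which is admissible noise in both cases. We first find a finitely supported $\xi$ with mean zero and variance one such that $\xi+u\chi$ is admissible noise for all small $u$, and

$$\prod_i\Big(1-\sum_{a\ne0}\mathbb P(\xi=a)^{n_i}\Big)<1-\delta.\tag{7}$$

Take $q<p$ close to $p$. In case (A), use the two-point law with masses $q$ and $1-q$. Both atoms are nonzero, and the kurtosis is $1/(q(1-q))-3<\kappa$.

In case (B), start with mass $q$ at $0$ and equal masses at $\pm(1-q)^{-1/2}$. For $m\ge2$, the $2m$th moment is $(1-q)^{1-m}<3^{m-1}\le(2m-1)!!$. Move the central atom to a small $a\ne0$, and adjust the remaining two-point law to restore the first three moments $(0,1,0)$. This is possible because any mean, positive variance, and third moment determine a two-point law, continuously.

The function $(e^{\lambda^2/2}-\mathbb Ee^{\lambda\xi})/\lambda^4$ extends continuously in $(a,\lambda)$ to $\lambda=0$ and is positive when $a=0$. It is also positive for large $|\lambda|$, since the supports are uniformly bounded. So $\xi$ satisfies (B) for small $a$. Independent sums preserve (B) after standardization, so $\xi+u\chi$ is admissible.

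Now draw $z_i,w_i$, $i\le k$, independently and uniformly from $[c,2c]$. Let $f$ be the minimum-norm interpolant of the $z_i$, and generate

$$y_{ij}=z_i+w_i\xi_{ij}+u\chi_{ij}.$$

Choose $c>0$ so small that the interpolant has norm at most $B$, even if one $z_i$ is replaced by $z_i+aw_i$ for an atom $a$. For each nonzero atom $a$, let $E_{ia}$ be the event that $\xi_{ij}=a$ for all $j$.

Given $(z,w)$ and $E_{ia}$, the data have the law of another admissible model, whose mean at $x_i$ is $z_i+aw_i$ and whose noise there is $u\chi$. In that model, $\beta_k^0\sigma_k^0(x_i)=O(u\sqrt{\ln(1/u)})$ uniformly in $(z,w)$. Suppose a valid band has a finite ratio $R$. Then its width at $x_i$, given $E_{ia}$, tends to zero in probability as $u\to0$.

On $E_{ia}$, however, the data depend on $(z_i,w_i)$ only through $z_i+aw_i$. Given this sum, $z_i$ is uniform on an interval whose length is almost surely positive and does not depend on $u$. Hence the probability of covering $f(x_i)=z_i$, given $E_{ia}$, tends to zero. The limit superior of the coverage averaged over $(z,w)$ is thus at most the left side of (7). This contradicts validity.

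(c) If $n\le n^*$, then $\Pi_-<e^{-kp^n}\le1-\delta$, and (b) applies. For the other claim, take $\eta$ small and $\delta_1=\delta-2\eta$. Choose $j$ so that $n\ge n^*+j$ implies both $n\ge n_0$ and $2kp^n\le\eta$, for every $k\ge1$. Then $N=0$ and $\Pi\ge1-\eta$, so the band in Theorem 1 is valid. As $\eta\to0$, we have $r_0\to0$ and $\delta_1\to\delta$, uniformly in $k$. Theorem 1(b) gives the claim. □

**Remark 3** For large designs, one replication above $n^*$ is enough. If $n\ge n^*+1$ and $k\to\infty$, then $\liminf\Pi\ge(1-\delta)^p>1-\delta$. For fixed small $\eta$ and $\delta_1$, the band of Theorem 1 is eventually valid, with $N=0$ and $r_0$ bounded. Its expected width is then at most $(1+\eta)^{3/2}+o(1)$ times the nominal width whenever $\gamma_k^0\to\infty$.

**Remark 4** Suppose the noise is only known to be sub-Gaussian, and the nominal bound uses unknown variance proxies. Every centered two-point law is then allowed. Taking $q$ close to $1$ in the proof of (b) shows that $\mathcal R=\infty$ for every allocation.

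### 3.3 Metamodel-Based Empirical Uniform Bound with Explicit Constants

The constant $n_0$ is large, and it grows polynomially as the error level shrinks. The next bound avoids both drawbacks, at the cost of a larger multiple of $\ln k$. It uses the mixture method of de la Peña et al. (2004) and two known inequalities.

- For all real $z$, $e^{z-z^2/6}\le1+z+z^2/3$ (Delyon 2009).
- The average of $m$ i.i.d. nonnegative variables with mean $1$ and second moment at most $M$ is below $1-a$, for $a>0$, with probability at most $e^{-ma^2/(2M)}$ (Maurer 2003).

Let $\tilde{\mathsf V}_i>0$ be any $\mathscr F_{i-1}$-measurable guess of $\mathsf V(x_i)$, obtained for example from a variance metamodel or from pilot runs. Let $\tilde\mu_k$ and $a(x)$ be given by (1) with inputs $\bar y_i$ and $\tilde v_i=\tilde{\mathsf V}_i/n_i$.

**Theorem 3** Suppose Assumption 1 holds, and fix $\alpha_i>0$ with $\sum_i\alpha_i\le\delta_2<1$. Put $\ell_i=\ln(3/\alpha_i)$ and assume

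$$c_i=1-\sqrt{2\kappa\ell_i/n_i}-8\ell_i/n_i>0.$$

Set $\bar v_i=S_i^2/(c_in_i)$. With probability at least $1-\delta_1-\delta_2$, we have $|\tilde\mu_k(x)-f(x)|\le\bar\beta_k\bar\sigma_k(x)$ for all $k$ and $x$, where

$$\begin{aligned}
\bar\beta_k^2&=B^2/\tau^2+\ln\det\big(I+\tau^2\operatorname{diag}(\bar v_i/\tilde v_i^2)K(\mathbf X,\mathbf X)\big)+2\ln(1/\delta_1),\\
\bar\sigma_k^2(x)&=\tau^2\Big\|K_x-\sum_ia_i(x)K_{x_i}\Big\|_K^2+\sum_ia_i(x)^2\bar v_i.
\end{aligned}$$

*Proof.* At stage $i$, let $m_2$ be the average of the $\xi_{ij}^2$. Put $U_i=(m_2+2)/3$ and $Z_0=n_i^{-1/2}\sum_j\xi_{ij}$. Delyon's inequality gives

$$\mathbb E_{i-1}\exp(\lambda Z_0-\lambda^2U_i/2)\le1\qquad\text{for all }\lambda.\tag{8}$$

Integrate over a standard normal $\lambda$ and apply the Cauchy–Schwarz inequality. This yields

$$\mathbb E_{i-1}\exp\frac{Z_0^2}{4(1+U_i)}\le\big(\mathbb E_{i-1}\sqrt{1+U_i}\big)^{1/2}<2.$$

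Let $a=\sqrt{2\kappa\ell_i/n_i}$. By the Markov and Maurer inequalities, $Z_0^2\le4\ell_i(1+U_i)$ and $m_2\ge1-a$, except with probability $\alpha_i$. On this event $L=m_2/(1-a)\ge\max\{1,U_i\}$, and so

$$S_i^2/\mathsf V(x_i)\ge m_2-Z_0^2/n_i\ge c_iL\ge c_iU_i.$$

Thus $u_i:=U_iv_i^0\le\bar v_i$ for all $i$, except with probability $\delta_2$.

Put $W_i=(\bar y_i-f(x_i))/\tilde v_i$ and $P_i=u_i/\tilde v_i^2$. Apply Lemma 2 with $v_i=1/P_i$ and $z_i=f(x_i)+W_i/P_i$. By (3),

$$(1+P_is^2)^{-1/2}e^{(Q_i-Q_{i-1})/2}=\int e^{\lambda W_i-\lambda^2P_i/2}\,\mathcal N(\mathrm d\lambda;-d,s^2).$$

The right side has conditional mean at most one by (8). Ville's inequality and (2) give $Q_k\le Q_0+\gamma_k+2\ln(1/\delta_1)$ for all $k$, except with probability $\delta_1$. When all $u_i\le\bar v_i$, this is at most $\bar\beta_k^2$.

Finally, let $M=\sum_{i\le k}W_iK_{x_i}-\tau^{-2}f$, so that $Q_k=\|M\|_{A_k^{-1}}^2$. The function $\varphi=\tau^2(K_x-\sum_ia_i(x)K_{x_i})$ satisfies $\varphi(x_i)=\tilde v_ia_i(x)$. Hence $\tilde\mu_k(x)-f(x)=\langle\varphi,M\rangle$ and $\|\varphi\|_{A_k}\le\bar\sigma_k(x)$. The Cauchy–Schwarz inequality completes the proof. □

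**Remark 5** Theorem 2 of Zhang and Chen (2022) assumes a kernel model for $\ln\mathsf V$. Theorem 3 makes no such assumption, so a poor guess affects only the width. If $\tilde v_i=\bar v_i=v_i^0$, the band is no wider than the nominal one. For $\kappa=3$, the condition $c_i>0$ holds once $n_i\ge19\ell_i$.

## 4 NUMERICAL EVALUATIONS

Table 1 evaluates the formulas above for equal allocation. It reports no simulation experiment.

Table 1: Replications per design point, with $\delta=0.05$ and $\delta_2=\delta_3=0.025$.

| | $k=8$ | $k=64$ | $k=256$ |
|---|---|---|---|
| Threshold $n^*$, case (B) | 12.5 | 17.6 | 21.0 |
| Threshold $n^*$, case (A) with $\kappa=3$ | 21.3 | 30.0 | 35.9 |
| Sufficient for Theorem 3 with $\kappa=3$ | 131 | 170 | 197 |
| Necessary for the variance limits in Remark 1 | 325 | 458 | 547 |

We conclude with the scope of these results. For fixed error level and width tolerance, Theorems 1 and 2 determine the replication requirement up to an additive constant. In case (A), they decide whether a finite width ratio is possible for every allocation with $\Pi\ne1-\delta$. Coverage holds for adaptive designs, while the comparison with the nominal width is in expectation and for fixed designs. The exponent in $n_0$ has not been optimized, and for the small designs in Table 1 the ratio guaranteed just above $n^*$ is very large. Theorem 3 is the usable bound at those sizes.

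## A APPENDIX

*Proof of Lemma 3.* We first show that, for all $a$ and $u\ge0$,

$$\mathbb P(|\xi-a|\le u)\le p+Cu^2.\tag{9}$$

It suffices to treat small $u$. Let the event have probability $q>0$, and let $m_1,m_2$ be the first two moments of $\xi$ conditional on it. Then $m_2\le m_1^2+u^2$.

In case (A), put $z=\sqrt{(1-q)/q}$. Apply the Cauchy–Schwarz inequality to the covariances of the event's indicator with $\xi$ and $\xi^2$. This gives $|m_1|\le z$ and $1-m_2\le z\sqrt{\kappa-1}$. Hence $z^2+z\sqrt{\kappa-1}\ge1-u^2$, that is,

$$z\ge\tfrac12\big(\sqrt{\kappa+3-4u^2}-\sqrt{\kappa-1}\big).$$

The resulting bound on $q=1/(1+z^2)$ is smooth in $u^2$ and equals $p$ at $u=0$.

In case (B), the variables $1,\xi,\xi^2-1$ are orthogonal, and $\mathbb E(\xi^2-1)^2\le2$. Bessel's inequality for the indicator gives

$$1/q\ge1+m_1^2+(m_2-1)^2/2\ge3/2-u^2.$$

This proves (9).

Now take $u^2=2n\theta$ and let $q(a)=\mathbb P(|\xi-a|\le u)$. If $S^2<\theta$, every observation is within $u$ of the first. Therefore $\mathbb P(S^2<\theta)\le\mathbb E\,q(\xi)^{n-1}$. The function $q$ is upper semicontinuous and vanishes at infinity, so it attains its maximum $q_*$ at some $a_*$. If $q_*\le1/2$, the expectation is at most $2^{1-n}\le\pi(n)$.

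Otherwise, by (9), the interval $[a_*-2u,a_*+2u]$ has mass at most $p'=\min\{1,p+Cn\theta\}$. Outside it, $q\le1-q_*$. Since $1/2<q_*\le p'$,

$$\mathbb E\,q(\xi)^{n-1}\le p'q_*^{n-1}+(1-p')(1-q_*)^{n-1}\le(p')^n+(1-p')^n\le\pi(n)e^{Cn^2\theta}.$$

The claim follows because $n^2\theta\le1$. □

*Proof of Lemma 4.* Standardize so that $f(x_i)=0$ and $\mathsf V(x_i)=1$, and drop the index $i$. Put $t=p^{0.35n}$, $\theta=n^{-3}$, and

$$Z_l=n^{-1/2}\sum_{j\in I_l}\xi_j,\qquad \omega_l=\frac1{\max\{S_l^2,tS^2,t\theta\}},\qquad \omega_l'=\frac1{\max\{S_l^2,\theta\}}.$$

Then $\omega=\sum_l|I_l|\omega_l/n$ and $Z=\sum_l\omega_lZ_l$. Also $\|Z_l\|_4\le C$, and $Z_l$ is independent of $S_l^2$.

*Effect of the floor.* Let $L^2=1+\sum_j\xi_j^2$. Then $L\ge\max\{1,S,|Z_l|\}$ and $\mathbb EL^4\le Cn^2$. The two weights agree when $S_l^2\ge\theta\ge tS^2$, so

$$|\omega_l-\omega_l'|\le(t\theta)^{-1}\mathbb 1\{S_l^2<\theta\}+\theta^{-1}\mathbb 1\{L^2>\theta/t\}.$$

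Lemma 3 gives $\mathbb P(S_l^2<\theta)\le Cp^{7n/8}$. Use independence for the first term and the fourth moment of $L$ for the second. For $1\le q\le9/4$, we obtain

$$\mathbb E\big[|\omega_l-\omega_l'|^q(1+|Z_l|)^q\big]\le Cn^C\big(t^{-q}p^{7n/8}+t^{(4-q)/2}\big).\tag{10}$$

At $q=1$, both terms in parentheses equal $p^{0.525n}$. Since $\mathbb E[\omega_l'Z_l]=0$, this proves the bound on $\mathbb EZ$. At $q=9/4$, the right side of (10) is still exponentially small in $n$.

*Concentration of the weights.* Let $n'=n-|I_l|$, and form $\lfloor n'/2\rfloor$ disjoint pairs of observations outside $I_l$. The quantity $(n'-1)S_l^2$ is at least the sum of the halved squared differences within pairs. These terms are i.i.d. with mean $1$ and second moment at most $(\kappa+3)/2$. Maurer's inequality, stated in Section 3.3, gives $\mathbb P(S_l^2<1/4)\le e^{-n/C}$.

When $S_l^2\ge1/4$, we have $|\omega_l'-1|\le\min\{3,4|S_l^2-1|\}$. Since $\operatorname{Var}S_l^2\le C/n$ and $\omega_l'\le n^3$, it follows that $\mathbb E|\omega_l'-1|^{9/4}\le C/n$. Put $Z_0=\sum_{l=1}^8Z_l$. Independence and (10) now give

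$$\|\omega-1\|_{9/4}+\|Z-Z_0\|_{9/4}\le Cn^{-4/9}.\tag{11}$$

*Normal approximation.* The $L^1$ distance between the distribution function of $Z_0$ and the standard normal one is at most $\mathbb E|\xi|^3/\sqrt n$ (Goldstein 2010). The randomized quantile transform of $Z_0$ thus gives a standard normal $G$ with $\|Z_0-G\|_1\le C/\sqrt n$.

Since $\omega\ge\omega_l/16$ for every $l$, we have $|T|\le16\sum_l|Z_l|$ and hence $\|T\|_4\le C$. By (11), $\|T-Z\|_1=\|(1-\omega)T\|_1\le Cn^{-4/9}$. Both $Z_0-G$ and $T-G$ therefore have $L^1$ norm at most $Cn^{-4/9}$ and $L^4$ norm at most $C$. The interpolation inequality

$$\|\cdot\|_{9/4}\le\|\cdot\|_1^{7/27}\,\|\cdot\|_4^{20/27}$$

bounds their $L^{9/4}$ norms by $Cn^{-1/9}$. Together with (11), this proves the lemma. □

The last lemma is a standard inequality of Hájek–Rényi type.

**Lemma 5** Let $1<r\le2$ and let $H_i\ge0$ be predictable. Let $M_i$ be martingale differences with $\mathbb E_{i-1}|M_i|^r\le aH_i$, and put $L_k=1+\sum_{i\le k}H_i$. For $t>0$,

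$$\mathbb P\Big(\exists k:\ \Big|\sum_{i\le k}M_i\Big|>tL_k\Big)\le\frac{8a}{(r-1)t^r}.$$

*Proof.* The process $F_k=\sum_{i\le k}M_i/L_i$ is a martingale. By von Bahr and Esseen (1965), its $r$th absolute moment is at most twice the sum of those of its increments. Hence

$$\mathbb E|F_k|^r\le2a\,\mathbb E\sum_iH_i/L_i^r\le2a/(r-1).$$

Summation by parts gives $|\sum_{i\le k}M_i|\le2L_k\sup_j|F_j|$. Apply Doob's maximal inequality at level $t/2$. □
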